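# Replica Placement on Trees with Non-uniform Capacities: Distances, Bandwidths and Partial Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of placing the fewest replicas on a rooted tree in which every node has its own capacity, requests are unsplittable, and a client may host a replica for itself. Three further features may be present: distance bounds, link bandwidths and partial cover. We give a constant factor approximation algorithm for every pair of these features, with ratios 20, 22 and 2. With all three, we prove that no constant factor is possible unless P = NP. We also show that the basic problem, with distance bounds and one polynomially bounded capacity, is APX-hard.

**Keywords and phrases** Approximation Algorithms, LP Rounding, Hardness of Approximation

## 1 Introduction

Arora, Chakaravarthy, Gupta, Mukherjee and Sabharwal [4] showed that replica placement on trees can be approximated within a constant factor, even when only a prescribed number of clients must be served. In their model all servers are identical and a link can carry any load. We ask what becomes of this result when the hardware is less ideal, and in particular whether partial cover remains as easy as full cover. It turns out that a constant factor survives unequal servers. If the links are limited as well, it survives for full cover and is lost for partial cover.

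**Replica Placement Problem.** We are given a rooted tree $G=(V,E)$ whose leaves form the set $A$ of $m$ *clients*. A client $a$ has a positive integer *request* $r(a)$, and a node $u$ has a non-negative integer *capacity* $W(u)$. A solution places replicas on some nodes, at most one per node. It assigns each served client, as a whole, to one replica on its path to the root. The requests assigned to $u$ may total at most $W(u)$. The cost is the number of replicas, and $\mathrm{OPT}$ denotes the minimum cost.

We assume $W(a)\ge r(a)$ for all clients. Thus, as in [4], a client can always be served by a *dedicated* replica on its own leaf. Numbers are written in binary. The three features are as follows.

- *Distance bounds.* Edges have non-negative lengths, and $a$ must be served within distance $d_{\max}(a)\ge 0$.
- *Bandwidths.* The requests crossing the edge from a node $v$ to its parent may total at most $B(v)\ge 0$.
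- *Partial cover.* Only $K$ clients need to be served, for a given $1\le K\le m$. Full cover is the case $K=m$.

**Prior Work.** Benoit, Rehn and Robert [7] set up a framework with node-dependent capacities, distance bounds and bandwidths. For unequal servers they charged each replica according to its capacity, and gave NP-completeness results and heuristics. Rehn-Sonigo [12] treated distance bounds and bandwidths under the rule that each client uses the nearest replica above it.

The approximation algorithms for replica placement known to us assume a common capacity $W$ and no bandwidths. For full cover with distance bounds, Benoit, Larchevêque and Renaud-Goud [6] obtained a ratio that grows with the degree of the tree. Arora et al. [4] obtained a constant ratio, with an additive constant, for partial cover and polynomially bounded $W$. The factors in their lemmas, which they did not optimize, multiply to 35,904. Later papers lowered the constant for trees and handled DAGs of bounded degree and treewidth [3], and undirected graphs of bounded treewidth [1]. With unit requests and no bandwidths, Wolsey's greedy algorithm [13] handles unequal capacities with a logarithmic ratio.

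The known lower bound is $3/2$ [6]. It is inherited from bin packing, where it rests on deciding whether two bins suffice. That question is easy when $W$ is polynomially bounded, so the bound does not apply in the setting of [4].

**Our Results and Discussion.** We determine which combinations of the three features admit a constant factor.

> **Main Result:** With arbitrary node capacities, any two of distance bounds, bandwidths and partial cover admit a constant factor approximation. All three together admit none, unless P = NP.

| Distance bounds | Bandwidths | Partial cover | Ratio |
|---|---|---|---|
| yes | no | yes | 20 |
| yes | yes | no | 22 |
| no | yes | yes | 2 |
| yes | yes | yes | no constant, unless P = NP |

The first row extends the theorem of [4] to arbitrary capacities. It needs no additive term and no bound on the size of the numbers.

The authors of [4] remark that they know no simple reduction from partial cover to full cover. By the second and fourth rows, in the model with unequal capacities and bandwidths no reduction can lose only a constant factor, unless P = NP.

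Our lower bound uses unequal capacities, including nodes of capacity zero. We leave open the case of all three features with a common capacity. Separately, we prove that the problem of [4] itself is APX-hard.

**Proof Techniques.** The rounding in [4] passes through solutions in which each client uses at most two nodes. We ask only that, apart from a small set of open nodes, each client use at most two *groups* of nodes, each of small LP value. This can be arranged for any capacities. One extreme point computation then discards most of the nodes.

For full cover, bandwidths and distance bounds can be handled separately, because a single greedy assignment is good for both. Under partial cover the two subproblems would have to agree on which clients to serve.

The lower bound shows that this obstacle is real. Using bandwidths alone, we build a subtree that lets a fraction $X$ of its small clients through. It loses other clients in proportion to the number of non-zero signed binary digits of $X$. A second subtree does the same in base three. Only $0$ and $1$ have finite expansions in both bases, so tying the two subtrees together produces a Boolean variable whose fractional values are very expensive.

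## 2 Overview of the Main Result

We prove the following three theorems.

▶ **Theorem 1.** *For replica placement on trees with arbitrary node capacities, there are deterministic polynomial time algorithms with the following approximation ratios:*

*(a) 20, for partial cover with distance bounds and no bandwidths (10, if all requests equal 1);*

*(b) 22, for full cover with distance bounds and bandwidths;*

*(c) 2, for partial cover with bandwidths and no distance bounds.*

▶ **Theorem 2.** *For every constant $\alpha\ge 1$, it is NP-hard to approximate partial cover with arbitrary node capacities, distance bounds and bandwidths within a factor $\alpha$. This holds even with unit edge lengths and polynomially bounded numbers.*

▶ **Theorem 3.** *Full cover with distance bounds and no bandwidths is APX-hard, even with unit edge lengths and a common capacity $W\le |V|$.*

This section derives Theorem 1 from five lemmas, which are proved in Sections 3–5. All their constructions take polynomial time. Theorems 2 and 3 are proved in Sections 6 and 7.

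**LP Formulation:** Let $\mathtt{Att}(a)$ be the set of ancestors of $a$, including $a$, that lie within distance $d_{\max}(a)$. It is a path from $a$ up to a node $\mathtt{top}(a)$. We use the LP of [4] with node-dependent capacities. It ignores bandwidths. Its variables are $y(u)\in[0,1]$ and $x(a,u)\ge 0$, with $x(a,u)=0$ for $u\notin\mathtt{Att}(a)$.

$$\min \sum_{u} y(u)$$

$$\sum_{a} r(a)\,x(a,u)\le W(u)\,y(u)\qquad(\forall u) \tag{1}$$

$$\sum_{a,u}x(a,u)\ge K \tag{2}$$

$$x(a,u)\le y(u)\qquad(\forall a,u) \tag{3}$$

$$\sum_{u}x(a,u)\le 1\qquad(\forall a) \tag{4}$$

We write $y(U)=\sum_{u\in U}y(u)$, and say that $a$ *uses* $u$ if $x(a,u)>0$. A set $S\subseteq V$ is *sufficient* if the LP has a solution in which $y$ is the indicator vector of $S$.

**Stage 1: Dual Grouped Solutions.** An LP solution is *dual grouped* with *core* $O$ if $y=1$ on $O$ and $V\setminus O$ is partitioned into groups such that:

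- every group $C$ has $y(C)<1/2$;
- every client uses nodes from at most two groups, besides any nodes of $O$.

▶ **Lemma 4.** *An LP solution of cost $Y$ can be turned into a dual grouped solution with $y(V\setminus O)\le Y$. Moreover, either $|O|\le 4Y-1$, or $O=\emptyset$ and $Y<1/2$.*

**Stage 2: Sufficient Sets.** This stage makes no use of the tree.

▶ **Lemma 5.** *From a dual grouped solution with core $O$, we can find a sufficient set $S$ with $|S|\le 2|O|+2y(V\setminus O)+1$.*

Apply the two lemmas to an optimal LP solution, whose cost is $Y\le\mathrm{OPT}$. The two cases of Lemma 4 give $|S|\le 10Y-1$ and $|S|\le 1$, respectively. So we obtain a sufficient set $S_1$ with

$$|S_1|\le 10\cdot\mathrm{OPT}. \tag{5}$$

**Stage 3: Integral Solutions.**

▶ **Lemma 6.** *In the absence of bandwidths, a sufficient set $S$ yields a feasible solution of cost at most $2|S|$. The cost is at most $|S|$ if all requests equal 1.*

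Together with (5), this proves Theorem 1(a).

**Handling Bandwidths.** Given $S\subseteq V$ and $Q\subseteq A$, define bottom-up

$$f(v)=\max\{0,\ \mathrm{in}(v)-W(v)\cdot[v\in S]\}.$$

Here $\mathrm{in}(a)=r(a)\cdot[a\in Q]$ for a client $a$. For any other node, $\mathrm{in}(v)$ is the sum of $f$ over its children. Put $B(\text{root})=0$, and call $(S,Q)$ *routable* if $f(v)\le B(v)$ for all $v$. Adding nodes to $S$ preserves routability.

▶ **Lemma 7.** *We can find a routable pair $(S_2,Q)$ with $|Q|=K$ and $|S_2|\le\mathrm{OPT}$.*

▶ **Lemma 8.** *Let $(S,Q)$ be routable with $|Q|=K$. Suppose that there are no distance bounds, or that $K=m$ and $S$ is sufficient. Then we can find a feasible solution of cost at most $2|S|$.*

Applying Lemma 8 to $(S_2,Q)$ proves Theorem 1(c). For full cover, $S_1\cup S_2$ is sufficient, has at most $11\cdot\mathrm{OPT}$ nodes, and forms a routable pair with $A$. So Lemma 8 also proves Theorem 1(b).

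## 3 Dual Grouped Solutions: Proof of Lemma 4

We first cut the tree into pieces of small LP value, as in [1]. Process the nodes bottom-up. Let $\mu(v)$ be $y(v)$ plus the sum of $\mu(c)$ over the unmarked children $c$ of $v$, and *mark* $v$ if $\mu(v)\ge 1/2$. Let $M$ be the set of marked nodes.

The values $\mu(v)$ for $v\in M$ are sums of $y$ over disjoint sets, so $|M|\le 2Y$. A component $C$ of $G-M$ with highest node $w$ has $y(C)=\mu(w)<1/2$. If $M=\emptyset$, then $Y<1/2$, and we finish with an empty core and one group. Assume now that $M\neq\emptyset$.

For a marked node $v$ that has a marked proper ancestor, let $P(v)$ be the set of nodes strictly between $v$ and the nearest such ancestor. If $P(v)$ is non-empty, let $b(v)$ be a node of largest capacity in it. The core $O$ consists of $M$ and all the nodes $b(v)$. A highest marked node has no $b(v)$, so $|O|\le 2|M|-1\le 4Y-1$. The groups are the sets $C\setminus O$, for the components $C$ of $G-M$.

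Consider a client $a$. The marked nodes cut the path $\mathtt{Att}(a)$ into runs of unmarked nodes, each lying in one component. Every run between two marked nodes of the path is a set $P(v)$. For each such run, move all the assignment of $a$ on $P(v)$ to $b(v)$. (Rerouting to the largest member of a set is a familiar device; see, e.g., [5].) At most two other runs exist, one at each end of the path. Hence $a$ now uses at most two groups.

Finally, raise $y$ to 1 on $O$. Constraints (2)–(4) still hold, and only the nodes $b(v)$ have gained load. Let $b$ be such a node, lying in the component $C$. All its load was originally on nodes $u\in C$ with $W(u)\le W(b)$. By (1) for the original solution, this load is at most $W(b)\,y(C)\le W(b)$. So (1) holds as well. ◀

## 4 Sufficient Sets and Integral Solutions: Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** We let the assignments to a node vary in proportion to its opening, and take an extreme point of the resulting LP. This idea comes from the vertex cover algorithm of Cheung, Goemans and Wong [8], which builds on [9]. The groups will keep a client from being counted more than once.

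Let $F=\{u\notin O: y(u)>0\}$. For $u\in F$, put $\xi(a,u)=x(a,u)/y(u)$. By (3) and (1), we have $\xi(a,u)\le 1$ and $\sum_a r(a)\xi(a,u)\le W(u)$.

Consider any vector $z\in\mathbb R_{\ge0}^F$ such that

$$z(C\cap F)\le 1/2\qquad\text{for every group } C, \tag{6}$$

and put $h_a(z)=\sum_{u\in F}\xi(a,u)z(u)$. Since $a$ uses at most two groups, $h_a(z)\le 1$ and $h_a(y)<1$. Define

$$x_z(a,u)=\xi(a,u)\,z(u)\quad(u\in F),\qquad x_z(a,o)=x(a,o)\,\frac{1-h_a(z)}{1-h_a(y)}\quad(o\in O).$$

These values are non-negative and affine in $z$, and $x_y=x$. By (4), $\sum_{o\in O}x(a,o)\le 1-h_a(y)$, so $x_z$ also satisfies (4). The load of $x_z$ on a node $u\in F$ is at most $W(u)z(u)\le W(u)$.

Now minimize $z(F)$ subject to $z\ge0$, (6), and

$$\sum_a r(a)\,x_z(a,o)\le W(o)\quad(\forall o\in O),\qquad \sum_{a,u}x_z(a,u)\ge K. \tag{7}$$

The feasible region is a polytope containing the restriction of $y$ to $F$. Let $z^*$ be an optimal vertex. Then $z^*(F)\le y(F)$, so at most $2y(F)$ of the constraints (6) are tight.

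At a vertex, the number of positive coordinates is at most the number of tight constraints among (6) and (7). Thus $z^*$ has at most $2y(F)+|O|+1$ positive coordinates. Let $S$ consist of these nodes and $O$. The assignment $x_{z^*}$ shows that $S$ is sufficient. ◀

**Proof of Lemma 6.** We use the counting argument of Lenstra, Shmoys and Tardos [10]. Maximize $\sum_{a,u}x(a,u)$ over non-negative assignments to $S$, subject to (4) and the $|S|$ capacity constraints. Let $x$ be an optimal vertex. Its value is at least $K$.

Call a client *split* if it has a variable strictly between 0 and 1. Let $t$ be the number of clients for which (4) is tight. The vertex has at most $t+|S|$ positive variables. Every tight client has a positive variable, every split client has one, and a client that is both has at least two. Hence at most $|S|$ clients are split.

Give each split client a dedicated replica and keep the other assignments. Every client with a positive variable is now served, and there are at least $K$ of them. With unit requests the polytope is a bipartite $b$-matching polytope. It is then integral, and no client is split. ◀

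## 5 Bandwidths: Proofs of Lemmas 7 and 8

**Proof of Lemma 7.** Take an optimal solution, with replica set $S$, that serves a set $Q$ of exactly $K$ clients. By induction from the leaves, the load leaving each node $v$ is at least $f(v)$. Nothing leaves the root. So $(S,Q)$ is routable, and it is enough to find a routable pair with $|Q|=K$ and $|S|$ minimum.

Consider all ways of choosing $j$ replicas and $q$ clients in the subtree of $v$ such that $f\le B$ throughout that subtree. Let $T(v,j,q)$ be the least value of $f(v)$ among them, or $\infty$ if there are none.

The value $f(v)$ is non-decreasing in the values at the children, so only these minima matter. We merge the children one at a time, keeping the least sum for each pair $(j,q)$. We then try both $v\in S$ and $v\notin S$, and discard values above $B(v)$. The tables have polynomial size. The least $j$ with $T(\text{root},j,K)=0$ gives the required pair. ◀

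**Proof of Lemma 8.** We use an earliest-deadline-first sweep. Process the nodes bottom-up. The clients *waiting* at $v$ are the clients of $Q$ in its subtree that have not yet been served. If $v\in S$, do the following.

1. Sort the waiting clients by $\mathtt{top}(a)$, deepest first.
2. Assign to $v$ the longest prefix that fits in $W(v)$.
3. If any client remains, give the first of them a dedicated replica.

The sweep *fails*, and stops, if a client $a$ is left waiting after $\mathtt{top}(a)$ has been processed.

At most $2|S|$ replicas are placed, and capacities are respected. A node $v\in S$ either leaves nobody waiting, or removes requests totalling more than $W(v)$. By induction, the requests left waiting at any node $v$ total at most $f(v)\le B(v)$. So bandwidths are respected. It remains to rule out failure.

Without distance bounds, failure could occur only at the root, where $f=0$. So assume that $K=m$ and $S$ is sufficient, and that the sweep fails at $t=\mathtt{top}(a^*)$ with $a^*$ left waiting.

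Call a client $a$ *urgent* if $\mathtt{top}(a)$ lies in the subtree of $t$. Let $U$ consist of the nodes $v$ of this subtree such that some urgent client is left waiting at every node of the path from $v$ to $t$, both ends included. Note that $t\in U$.

If an urgent client $a$ is waiting when the sweep arrives at $v\in U$, then $\mathtt{Att}(a)\subseteq U$. Indeed, $a$ was left waiting at every node of its path below $v$, so these nodes are in $U$. The rest of $\mathtt{Att}(a)$ lies on the path from $v$ to $t$.

Each $v\in S\cap U$ leaves an urgent client waiting. It therefore removes requests totalling more than $W(v)$, and by the sorting order all the removed clients are urgent. Counting these clients and $a^*$, we see that the clients with $\mathtt{Att}(a)\subseteq U$ request more than $\sum_{v\in S\cap U}W(v)$ in total. They cannot all be served by $S$, even fractionally. This contradicts the sufficiency of $S$. ◀

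## 6 All Three Features: Proof of Theorem 2

We reduce from bounded 3-dimensional matching. An instance has $3n$ elements and $\tau$ triples, with each element in at most three triples. Petrank [11] proved that, for some constant $0<\varepsilon_0<1$, it is NP-hard to distinguish instances with $n$ disjoint triples from instances with at most $(1-\varepsilon_0)n$ disjoint triples. We may assume that every element lies in some triple, so $n\le\tau\le3n$.

Suppose that $n+k$ triples cover all the elements. List them, and discard each one that meets an earlier one. A discarded triple covers at most two new elements, so at most $3k$ are discarded, and at least $n-2k$ disjoint triples remain. Hence, with $\varepsilon=\varepsilon_0/3$, it is NP-hard to distinguish the following two cases.

- **Yes:** some $n$ triples partition the elements.
- **No:** every cover of the elements has more than $(1+\varepsilon)n$ triples.

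**Short Expansions.** Let $D_b(g)$ be the set of numbers in $[0,1]$ that equal an integer plus at most $g$ terms of the form $\pm b^{-j}$, with $j\ge1$. This set grows with $g$ and is closed under $X\mapsto 1-X$.

▶ **Lemma 9.** *For every integer $J\ge 0$ and every closed interval $I\subset(0,1)$, there is a $\gamma\in(0,1]$ such that $|X-X'|\ge\gamma$ for all $X\in D_2(J)\cap I$ and $X'\in D_3(J)$.*

**Proof.** The set $\{0\}\cup\{\pm b^{-j}:j\ge1\}$ is compact. So its $J$-fold sumset is compact, and hence so is $D_b(J)$. Every member of $D_b(J)$ is a fraction whose denominator is a power of $b$. Thus $D_2(J)\cap D_3(J)=\{0,1\}$. The sets $D_2(J)\cap I$ and $D_3(J)$ are therefore compact and disjoint. ◀

**Switches.** Let $b\in\{2,3\}$, let $h\ge 2$ be even, and let $\Lambda$ be a positive integer. A *$b$-ary switch* is built on a complete $b$-ary tree of height $h$ whose nodes all have capacity zero. Its $b^h$ nodes of height 0 are called *ports*. Put $\rho_j=20^{j+1}\Lambda$, and add the following.

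- Every node of height $j$ gets a client child of request $\rho_j$, called its *blocker*.
- Every port also gets some *ordinary* clients as children, with requests totalling at most $\Lambda$.
- The edge above a port has bandwidth $\rho_0$. The edge above a node of height $j\ge1$ has bandwidth $\rho_j+\rho_{j-1}-1$. The edges above clients are unrestricted.

A set of clients *passes* if all of them can be sent out through the top of the switch within the bandwidths. Let $\beta_b$ be the number of nodes of even height, and let $c_b=(b^{h+1}+1)/(b+1)$.

The next lemma uses the folklore fact that few edges of a complete tree can only cut off a fraction of the leaves that has few signed digits.

▶ **Lemma 10.** *(i) The $\beta_b$ blockers of even height pass; we call this set "off". The $\beta_b-c_b$ blockers of odd height pass together with all ordinary clients; we call this set "on".*

*(ii) Take any set that passes, and let $X$ be the fraction of ports whose blocker is not in it. All ordinary clients in the set belong to these ports. Moreover, there is an integer $g\ge0$ such that $X\in D_b(g)$ and the set contains at most $\beta_b-c_bX+1-g/4$ blockers.*

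**Proof.** We first check, bottom-up, that the two sets in (i) pass. Note that the edge above a node of height $j$ has bandwidth at most $2\rho_j$.

A node of height $j$ whose blocker is absent sends up at most $\Lambda$ if $j=0$, and at most $6\rho_{j-1}$ otherwise. Both amounts are below $\rho_j$. A node whose blocker is present sends up $\rho_j$ plus an extra load. The extra load is zero if $j=0$, at most $3\Lambda<\rho_0$ if $j=1$, and at most $18\rho_{j-2}<\rho_{j-1}$ if $j\ge2$. So both sets pass.

Now take any set that passes. Let $t(v)\in\{0,1\}$ indicate whether it contains the blocker of $v$, and let $\beta=\sum_v t(v)$. The blocker of a port fills the edge above the port, which gives the claim about ordinary clients.

The blockers of a node $v$ and of its child $w$ together exceed the bandwidth above $v$. Hence

$$g(w):=1-t(v)-t(w)\in\{0,1\}.$$

Let $g$ be the sum of $g(w)$ over all non-root nodes $w$ of the switch.

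Unrolling $t(w)=1-t(v)-g(w)$ from the root to a port $p$, and using that $h$ is even, gives

$$t(p)=t(\text{root})-\sum_w(-1)^{\mathrm{depth}(w)}g(w),$$

where $w$ ranges over the non-root nodes on that path. Averaging over the ports, we get

$$X=1-t(\text{root})+\sum_{w\ne\text{root}}g(w)\,(-b)^{-\mathrm{depth}(w)}.$$

So $X\in D_b(g)$.

Let $e_b$ be the number of edges of the complete $b$-ary tree. Its root has degree $b$, its ports have degree 1, and its other nodes have degree $b+1$. Summing the definition of $g(w)$ therefore gives

$$g=e_b-(b+1)\beta+t(\text{root})+b^{h+1}(1-X).$$

The set "off" has $g=0$, $t(\text{root})=1$, $X=0$ and $\beta=\beta_b$. Subtracting its equation, we obtain

$$\beta=\beta_b-\frac{1-t(\text{root})+b^{h+1}X+g}{b+1}.$$

For the set "on" this equals $\beta_b-c_b$, which completes (i). In general it is at most $\beta_b-c_bX+1-g/4$, which proves (ii). ◀

**The Instance.** Fix an integer $L\ge 8\alpha$, and choose the following constants in order:

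1. an integer $J\ge 32(L+6)/\varepsilon$;
2. the number $\gamma$ of Lemma 9, for $J$ and $I=[\,1/3,\ 1/(1+\varepsilon/4)\,]$;
3. an even $h\ge2$ such that $c_2\ge 8(L+6)/(\varepsilon\gamma)$.

They depend only on $\alpha$ and $\varepsilon$. Note that $c_2\le c_3$.

There are $R=3n+\tau+1$ *classes* of ordinary clients: one per element, one per triple, and one *counter* class. Number them $1,\dots,R$. Class $i$ has a *target* $k_i$, which is $\tau-n$ for the counter class and 1 for the others. Put

$$N=6^h\big(R^2(L+6+3c_3)n+1\big),\qquad \Lambda=4RN.$$

The tree has a *spine* $s_1,\dots,s_{R+1}$, in which $s_{i+1}$ is the parent of $s_i$. For $i\le R$, the node $s_i$ has capacity $i\,k_iN$. The capacity of the root $s_{R+1}$ and the bandwidths of the spine edges and client edges equal the sum of all requests. For every triple $t$, two switches hang from $s_1$:

- a binary switch, which carries the class of $t$ and the classes of its three elements;
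- a ternary switch, which carries the class of $t$ and the counter class.

A switch has $N$ ordinary clients of each class it carries, spread evenly over its ports. A client of class $i$ has request $i$. All edges have length one. The distance bounds are set so that $\mathtt{top}(a)=s_i$ for a client of class $i$, and $\mathtt{top}(a)=s_{R+1}$ for a blocker. Every client has $W(a)=r(a)$. Finally,

$$K=N\sum_i k_i+\tau(\beta_2+\beta_3)-c_2n-c_3(\tau-n).$$

The size of the tree and all the numbers are polynomial in $n$.

**The Yes Case.** For each triple of the partition, turn its binary switch on and its ternary switch off. For every other triple, do the opposite. Exactly $k_iN$ clients of class $i$ pass, and we assign them to $s_i$. The blockers that pass go to the root. This serves exactly $K$ clients, using $R+1\le 8n$ replicas.

**The No Case.** Suppose that some solution has cost at most $Ln$. We will find a cover with at most $(1+\varepsilon)n$ triples, which is a contradiction.

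The nodes of a switch serve nobody, so at least $K-Ln$ clients are served on the spine. In each switch these clients form a set that passes, and we apply Lemma 10(ii) to it. For a triple $t$, let $X_t$ and $X'_t$ be the fractions for its binary and ternary switches. Let $g_t$ be the sum of the two integers $g$.

Let $\nu_i$ be the number of clients of class $i$ served on the spine, and let $\Delta=\sum_i(k_iN-\nu_i)$. We add the bounds of Lemma 10 over the $2\tau\le 6n$ switches and compare the total with $K-Ln$. This gives

$$\Delta+c_2\Big(\sum_tX_t-n\Big)+c_3\Big(\sum_tX'_t-(\tau-n)\Big)+\frac14\sum_tg_t\ \le\ (L+6)n. \tag{8}$$

In particular, $\Delta\le(L+6+3c_3)n$.

*Every class nearly meets its target.* On the spine, the classes $1,\dots,j$ can use only $s_1,\dots,s_j$. Hence $\delta_j:=\sum_{i\le j}i(k_iN-\nu_i)$ is non-negative. With $\delta_0=0$, we have $k_iN-\nu_i=(\delta_i-\delta_{i-1})/i\le\delta_i$. Summation by parts gives

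$$\Delta=\sum_{j<R}\frac{\delta_j}{j(j+1)}+\frac{\delta_R}{R}.$$

It follows that $\Delta\ge0$, and that $k_iN-\nu_i\le\delta_i\le R^2\Delta<6^{-h}N$ for every $i$.

*The fractions satisfy covering constraints.* By Lemma 10(ii), $\nu_i/N$ is at most the sum of the fractions of the switches that carry class $i$. This sum therefore exceeds $k_i-6^{-h}$. It is a multiple of $6^{-h}$, so it is at least $k_i$. For the three kinds of classes, this says

$$\sum_{t\ni e}X_t\ge1\ \ (\forall \text{ elements } e),\qquad X_t+X'_t\ge1\ \ (\forall t),\qquad \sum_tX'_t\ge\tau-n. \tag{9}$$

Summing the first family gives $\sum_tX_t\ge n$. So all four terms on the left of (8) are non-negative. We conclude that $\sum_tg_t\le4(L+6)n$, and that

$$\omega:=\sum_t(X_t+X'_t-1)\le\frac{(L+6)n}{c_2}\le\frac{\varepsilon\gamma n}{8}.$$

By the last inequality of (9), we also have $\sum_tX_t\le n+\omega\le(1+\varepsilon/8)n$.

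*Few fractions lie in $I$.* Call a triple *bad* if $g_t>J$ or $X_t+X'_t-1\ge\gamma$. The terms of $\omega$ are non-negative by (9). So each of the two conditions holds for at most $\varepsilon n/8$ triples.

Suppose that $t$ is not bad. Then $X_t\in D_2(J)$ and $1-X'_t\in D_3(J)$, and these two numbers differ by less than $\gamma$. Lemma 9 gives $X_t\notin I$.

*The cover.* Let $H=\{t:X_t\ge1/3\}$. Each element lies in at most three triples, so $H$ covers all the elements by (9). A triple of $H$ that is not bad has $X_t>1/(1+\varepsilon/4)$. Therefore

$$|H|\le\frac{\varepsilon n}{4}+\Big(1+\frac\varepsilon4\Big)\Big(1+\frac\varepsilon8\Big)n\le(1+\varepsilon)n,$$

which is the required contradiction.

Thus $\mathrm{OPT}\le8n$ in the Yes case, and $\mathrm{OPT}>Ln\ge 8\alpha n$ in the No case. This proves Theorem 2. ◀

## 7 A Common Polynomial Capacity: Proof of Theorem 3

The algorithm of [4] reduces replica placement to a vertex cover problem. Here we go in the opposite direction. Minimum vertex cover is APX-hard on cubic graphs [2]. Take a cubic graph with edges $e_1,\dots,e_\ell$, and let $\kappa$ be the size of its smallest vertex cover.

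Put $W=6\ell$. The tree has unit edge lengths and a spine $s_1,\dots,s_\ell$, in which $s_{i+1}$ is the parent of $s_i$. Each graph vertex $v$ gives a child $u_v$ of $s_1$. For each edge $e_i=\{v,w\}$ we add the following clients, all with $\mathtt{top}(a)=s_i$:

- two *edge clients* of request $\ell+i$, one a child of $u_v$ and the other a child of $u_w$;
- $W-(\ell+i)$ *fillers* of request 1, all children of $s_i$.

There are at least $4\ell^2$ fillers, so $W\le|V|$. We claim that $\mathrm{OPT}=\ell+\kappa$.

Given a vertex cover, place replicas on the spine and on the nodes $u_v$ of the cover. Each such $u_v$ serves its three clients. At most one edge client of $e_i$ remains, and it fits on $s_i$ beside the fillers. So $\mathrm{OPT}\le\ell+\kappa$.

Conversely, take any feasible solution. Let $Z$ be the set of vertices $v$ with a replica on $u_v$, and let $p$ be the number of replicas on edge clients. Let $q_i\ge1$ be the number of replicas on $s_i$ and its fillers. The cost of the solution is $|Z|+p+\sum_iq_i$.

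Let $\nu_i$ be the number of edge clients served at $s_i$. Only clients of edges $e_j$ with $j\ge i$ can reach $s_i$, and each of them requests at least $\ell+i$. There are two cases.

- If $q_i=1$, then $s_i$ serves all its fillers and has room $\ell+i$ left. It serves at most one edge client, which must belong to $e_i$.
- If $q_i\ge2$, then $\nu_i(\ell+i)\le\ell+i+q_i-1$. This gives $2(\nu_i-1)\le q_i-1$, and hence $\nu_i\le q_i-1$.

Consider an edge not covered by $Z$. At most one of its two clients is served at a spine node of the first kind. The other has a dedicated replica or is served at a spine node of the second kind. So at most $p+\sum_i(q_i-1)$ edges are uncovered. Adding one endpoint of each to $Z$ gives a vertex cover whose size is at most the cost of the solution minus $\ell$. This proves the claim.

In a cubic graph $\ell\le3\kappa$, so $\mathrm{OPT}\le4\kappa$. A $(1+\eta)$-approximate replica placement therefore yields a vertex cover of size at most $(1+4\eta)\kappa$. ◀

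## References

1. A. Aggarwal, V. Chakaravarthy, N. Gupta, Y. Sabharwal, S. Sharma, and S. Thakral. Replica placement on bounded treewidth graphs. In *WADS*, 2017. arXiv:1705.00145.
2. P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.
3. S. Arora, V. Chakaravarthy, K. Gupta, N. Gupta, and Y. Sabharwal. Replica placement on directed acyclic graphs. In *FSTTCS*, pages 213–225, 2014.
4. S. Arora, V. Chakaravarthy, N. Gupta, K. Mukherjee, and Y. Sabharwal. Replica placement via capacitated vertex cover. In *FSTTCS*, pages 263–274, 2013.
5. S. Bandyapadhyay, S. Bhowmick, T. Inamdar, and K. Varadarajan. Capacitated covering problems in geometric spaces. arXiv:1707.05170, 2017.
6. A. Benoit, H. Larchevêque, and P. Renaud-Goud. Optimal algorithms and approximation algorithms for replica placement with distance constraints in tree networks. In *IPDPS*, pages 1022–1033, 2012.
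7. A. Benoit, V. Rehn, and Y. Robert. Strategies for replica placement in tree networks. arXiv:cs/0611034, 2006.
8. W. C. Cheung, M. Goemans, and S. Wong. Improved algorithms for vertex cover with hard capacities on multigraphs and hypergraphs. In *SODA*, 2014.
9. J. Chuzhoy and J. Naor. Covering problems with hard capacities. *SIAM Journal on Computing*, 36(2):498–515, 2006.
10. J. K. Lenstra, D. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271, 1990.
11. E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 4:133–157, 1994.
12. V. Rehn-Sonigo. Optimal replica placement in tree networks with QoS and bandwidth constraints and the closest allocation policy. arXiv:0706.3350, 2007.
13. L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393, 1982.
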